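# Tilted Hyperplanes and the Cost of Unknown Thresholds in Distributed Estimation of a Vector Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**—A fusion center estimates a $p$-dimensional parameter from $N$ sensors in Gaussian noise. Each sensor reports on which side of a hyperplane its observation lies. Fang and Li chose the hyperplanes by minimizing a Cramér–Rao bound (CRB) in which every hyperplane passes through the unknown parameter, and left the thresholds to feedback. We determine what finding the thresholds costs. The dimension and finitely many noise covariance classes are fixed. The prior is $\mathcal N(0,L^2I)$, with $L\ge1$ and $\log L$ at most a small multiple of $N$. We prove a lower bound on the mean-square error of every sequential hyperplane scheme. Under a regularity condition, which holds in all the noise scenarios that Fang and Li solve in closed form, we construct a scheme that meets the bound up to $O(N^{-2}+N^{-3}\log^2L)$. The excess over the CRB has two terms. The coefficient of $\log N$ is given by a minimum-weight basis of CRB-optimal compression vectors. In the coefficient of $\log L$, the first dimension costs one sensor per bit of range, and each further dimension costs only $(\pi-2)\ln2\approx0.791$. The saving comes from slightly tilting the hyperplanes. When $\log L\gg\log N$, no fixed finite set of directions, including the eigenvector design, obtains it.

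**Index Terms**—Cramér–Rao bound, distributed estimation, feedback, hyperplane quantization, wireless sensor networks.

## I. INTRODUCTION

Transmission is a main consumer of energy in a wireless sensor network. This has motivated the study of estimation at a fusion center (FC) that receives one bit from each sensor. For a scalar parameter in Gaussian noise, the best quantization threshold is the parameter itself, so thresholds are usually refined by feedback [2], [3]. Kipnis and Duchi [4] proved that the optimal adaptive scheme has asymptotically $\pi/2$ times the error of the sample mean; see also [5]. Cai and Wei [6] and Lau and Scarlett [7] studied the dependence on the parameter range, up to constant factors. Their schemes use separate bits for coarse localization and for refinement.

For a vector parameter, Ribeiro and Giannakis [8] used $p$ hyperplanes per sensor. Fang and Li [1] used one, specified by a compression vector and a threshold. They argued that feedback makes the thresholds asymptotically optimal, so that the compression vectors can be designed separately from the CRB. When the noise covariances are proportional, their design takes the compression vectors from the eigenvectors of the covariance.

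We ask how close any hyperplane scheme can come to this CRB once the search for the thresholds is counted, and whether separating the two designs loses anything. To our knowledge, earlier sharp results for one-bit estimation concern only the leading term of the error. We find the next two terms.

For example, suppose that all sensors have noise covariance $R$ and the prior is $\mathcal N(0,L^2I)$, with $L\ge1$ and $\log L$ at most a small multiple of $N$. The least mean-square error (MSE) of a sequential hyperplane scheme is then

$$\frac{\pi(\operatorname{tr}R^{1/2})^2}{2N}\left[1+\frac{\frac{\eta p}{2}\log N+\big(1+(p-1)\eta\big)\log L+O\!\left(1+\frac{\log^2L}{N}\right)}{N}\right],\tag{1}$$

where
$$\eta=(\pi-2)\ln 2=0.7912\ldots$$

The factor in front is the CRB of [1]. With the eigenvector design, the numerator is at least $p\log L-O(\log N)$, however the thresholds are chosen. Thus, for $p\ge2$ and $\log N\ll\log L\ll N$, treating the coordinates jointly is strictly cheaper than treating them one at a time, even when the prior and the noise are white. Our theorems cover any finite collection of noise covariances, with a regularity condition for the upper bound.

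Several ingredients are borrowed. Median thresholds go back to Horstein [9], and rescaling the remaining uncertainty to a fixed variance is the idea of Schalkwijk and Kailath [10]. A logarithmic cost of adaptive design appears in Lai and Robbins [11]. Log-concavity of one-bit likelihoods and posteriors was used in [1], [12], and the van Trees inequality in [4]. Log-Sobolev comparisons of mutual and Fisher information are developed in [13].

We write $\log$ for the base-two logarithm, $h_2$ for binary entropy, and $\phi,\Phi$ for the standard normal density and distribution function. Information is measured in bits. The positive constants $C,\gamma$, and those in $O(\cdot)$, depend only on $p$ and the noise classes and their proportions. They may change between lines.

Section II gives the model, and Section III introduces the quantities in the bounds. Section IV states the lower bounds, and Section V constructs the matching scheme. Extensions and comparisons are in Sections VI and VII. Section VIII concludes.

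## II. PROBLEM FORMULATION

Each of $N\ge2$ sensors observes
$$x_n=\theta+w_n,\qquad \theta\sim\mathcal N(0,L^2I_p),\quad L\ge1.$$
The noise vectors are centered Gaussian and independent of each other and of $\theta$. There are $m$ classes of sensors. Class $k$ has known covariance $R_k\succ0$ and $N_k$ members, where $|N_k-\alpha_kN|\le1$ and the fixed proportions $\alpha_k>0$ sum to one. A deterministic parameter is treated in Section VI-B.

In a *hyperplane scheme*, the FC polls every sensor once. We number the sensors in polling order and let $\mathcal F_n$ be generated by the first $n$ bits. Using $\mathcal F_{n-1}$, the FC selects a new sensor, of class $k_n$, a compression vector $c_n$, and a threshold $\tau_n$. We normalize so that $c_n^TR_{k_n}c_n=1$. The sensor returns
$$b_n=\operatorname{sgn}(c_n^Tx_n-\tau_n)=\operatorname{sgn}(t_n+z_n)\in\{\pm1\},\qquad t_n=c_n^T\theta-\tau_n .$$
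Here $z_n$ is standard normal and independent of $(\theta,\mathcal F_{n-1})$.

Finally, the FC forms an estimate $\hat\theta$, with MSE $D=\mathsf E\|\hat\theta-\theta\|^2$. Feedback and computation at the FC are not charged. Our lower bounds extend to randomized schemes by conditioning on the random seed.

## III. CRB AND POSTERIOR ANALYSIS

### A. CRB

Given the past, the Fisher information matrix of $b_n$ is $g(t_n)c_nc_n^T$, where
$$g(t)=\frac{\phi(t)^2}{\Phi(t)\Phi(-t)}\le g(0)=\frac2\pi .$$
Fang and Li set $t_n=0$ and minimize $\operatorname{tr}(\sum_nc_nc_n^T)^{-1}$. After scaling by $N$, the usual convex relaxation [14] of their problem is
$$A=\min\Big\{\operatorname{tr}J^{-1}:\ J=\sum_k\alpha_kX_k,\ X_k\succeq0,\ \operatorname{tr}(R_kX_k)=1\Big\}.\tag{2}$$
The corresponding CRB is $\pi A/(2N)$. We define the *excess* $\Delta$ of a scheme by
$$D=\frac{\pi}{2N}\Big(A+\frac{\Delta}{N}\Big).$$

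By strict convexity, (2) has a unique optimal matrix $J_*$. Put
$$Z=J_*^{-2},\qquad\lambda_k=\max_{c^TR_kc=1}c^TZc,\qquad\mathcal S_k=\ker(\lambda_kR_k-Z).$$
The first-order condition says that $J_*$ maximizes $\operatorname{tr}(ZJ)$ over feasible $J$. Hence $A=\sum_k\alpha_k\lambda_k$, and each optimal $X_k$ has its range in $\mathcal S_k$. Thus $\lambda_k$ is the marginal value of a sensor of class $k$, and $\mathcal S_k$ contains its CRB-optimal compression vectors.

Order the classes so that $\lambda_1\le\dots\le\lambda_m$. Let $r_k=\dim(\mathcal S_1+\dots+\mathcal S_k)$ and $r_0=0$. Since $J_*\succ0$, we have $r_m=p$. Define
$$\Gamma=\sum_{k=1}^m\lambda_k(r_k-r_{k-1})=p\lambda_1+\sum_{k<m}(\lambda_{k+1}-\lambda_k)(p-r_k).\tag{3}$$
By the greedy rule, $\Gamma$ is the least weight of a basis of $\mathbb R^p$ drawn from the spaces $\mathcal S_k$, when a vector drawn from $\mathcal S_k$ weighs $\lambda_k$.

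We call the network *regular* if (2) has an optimal solution in which the range of $X_k$ equals $\mathcal S_k$ for every $k$. This holds if every $\mathcal S_k$ is a line. It also holds if the $R_k$ are proportional (Section VII-A).

### B. The Loss From a Misplaced Threshold

Define
$$u(t)=2\Phi(t)-1,\qquad\ell(t)=1-\tfrac\pi2g(t),\qquad\kappa(t)=1-h_2(\Phi(t)),\qquad s=\ell-\eta\kappa .$$
A subscript $n$ on these functions denotes evaluation at $t_n$. The function $\ell$ is the fraction of Fisher information lost because the hyperplane misses $\theta$. Both $1-\ell$ and $1-\kappa$ are nonnegative and integrable on $\mathbb R$.

Let $I_n$ be the mutual information of $\theta$ and $b_n$ under the conditional law given $\mathcal F_{n-1}$. Then
$$I_n\le\mathsf E[\kappa_n\mid\mathcal F_{n-1}],\tag{4}$$
with equality when $b_n$ is conditionally a fair bit. The next lemma shows that each bit of mutual information costs at least $\eta$ sensors' worth of Fisher information.

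**Lemma 1:** For every $t$, we have $\ell(t)\le u(t)^2$ and $0\le s(t)\le u(t)^4$.

*Proof:* See Appendix A. ∎

A compression vector outside $\mathcal S_{k_n}$ causes a further loss
$$d_n=c_n^T(\lambda_{k_n}R_{k_n}-Z)c_n\ge0.$$
The total loss is
$$W=\sum_n\lambda_{k_n}\ell_n+Y,\qquad Y=\sum_n(1-\ell_n)d_n .$$
Since $\sum_n\lambda_{k_n}=NA+O(1)$,
$$\sum_ng_n\,c_n^TZc_n=\frac2\pi(NA-W)+O(1).\tag{5}$$

### C. The Posterior

Let $f_n$ be the density of $\theta$ given $\mathcal F_n$. Put $\psi=-(\ln\Phi)''$, which takes values in $(0,1)$. Then
$$L^{-2}I\preceq-\nabla^2\ln f_n=L^{-2}I+\sum_{j\le n}\psi(b_jt_j)c_jc_j^T\preceq \bar H_n:=L^{-2}I+\sum_{j\le n}c_jc_j^T.\tag{6}$$
In particular, $f_n$ is log-concave. Expanding $\ln f_n$ about its mode and integrating gives
$$\|f_n\|_\infty\le\det(\bar H_n/2\pi)^{1/2}.\tag{7}$$

We use four known results.

- **(F1)** Linear images of log-concave laws are log-concave. A log-concave density $f$ on $\mathbb R$ with variance $v$ satisfies $1/12\le v\|f\|_\infty^2\le1$ and has fourth central moment at most $Cv^2$ [15]. Its entropy therefore lies between $\frac12\log v$ and $\frac12\log(2\pi ev)$.
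- **(F2)** By the van Trees inequality [16], the error matrix $M=\mathsf E(\hat\theta-\theta)(\hat\theta-\theta)^T$ satisfies $M\succeq(L^{-2}I+\mathsf EJ(\theta))^{-1}$. Here $J(\theta)$ is the Fisher information of all the bits.
- **(F3)** A density $e^{-\Psi}$ with $\nabla^2\Psi\succ0$ has covariance at most $\mathsf E(\nabla^2\Psi)^{-1}$ [17].
- **(F4)** If $\nabla^2\Psi\succeq\zeta^{-1}I$, then under $e^{-\Psi}$ every smooth bounded $q>0$ satisfies $\mathsf E[q\ln(q/\mathsf Eq)]\le\frac\zeta2\mathsf E[\|\nabla q\|^2/q]$ [18].

## IV. VECTOR QUANTIZATION DESIGN: LOWER BOUNDS

The first bound allows any adaptive choice of polling order, compression vectors and thresholds, and any estimator.

**Theorem 1:** Suppose $1\le L\le2^N$. Every hyperplane scheme satisfies
$$\Delta\ge\frac\eta2\,\Gamma\log N+\lambda_1\big(1+(p-1)\eta\big)\log L-C.\tag{8}$$

*Proof:* See Appendix B. ∎

The second bound concerns compression vectors that are designed separately from the threshold search.

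**Theorem 2:** Suppose $1\le L\le 2^N$.

(i) If the compression vectors come, up to scaling, from a fixed set of $K$ vectors, then
$$\Delta\ge p\lambda_1\log L-CK\log N .$$

(ii) If $c_n\in\mathcal S_{k_n}$ at every step, then
$$\Delta\ge\frac\eta2\,\Gamma\log N+\eta\Gamma\log L-C .$$

*Proof:* See Appendix C. ∎

*Remarks:* Neither theorem needs regularity. The closed-form designs of [1] fall under (i), with $K=p$.

## V. VECTOR QUANTIZATION DESIGN: TILTED HYPERPLANES

### A. Threshold Determination

Given $c_n$, the *median threshold* is the unique $\tau_n$ that makes $b_n$ a fair bit given $\mathcal F_{n-1}$. Equivalently, $\mathsf E[u_n\mid\mathcal F_{n-1}]=0$. It has the following properties.

**Lemma 2:** (a) Consider a step with a median threshold, and take all moments conditionally on the past. Let $v=\operatorname{Var}t_n$. Then
$$\operatorname{Cov}(t_n,u_n)\ge\tfrac1{50}\min(v,\sqrt v),\qquad \mathsf Es_n\le C\min(v^2,1).$$
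For any linear function $X$ of $\theta$, the step lowers the expected posterior variance of $X$ by $\operatorname{Cov}(X,u_n)^2$.

(b) Consider $j$ consecutive steps, starting at a fixed time, with median thresholds and a fixed compression vector $c$. Let $v_i$ be the posterior variance of $c^T\theta$ after $i$ of them. With sums over these steps,
$$\mathsf E\sum\kappa_n\le\tfrac12\mathsf E\log(1+jv_0),\qquad \mathsf E\sum s_n\le\tfrac{1-\eta}2\,\mathsf E\log(1+v_0)+C .$$
Moreover, $\mathsf Ev_j\le C/j$ whenever $j\ge C\log(2+\mathsf Ev_0)$.

*Proof:* See Appendix D. ∎

### B. Compression Vector Design

Assume that the network is regular, and take an optimal solution that witnesses this. Diagonalizing each $R_k^{1/2}X_kR_k^{1/2}$ gives
$$J_*=\sum_j\beta_ja_ja_j^T,\qquad\beta_j>0 .$$
Each index $j$ belongs to one class. For class $k$, the vectors $a_j$ form a basis of $\mathcal S_k$ with $a_j^TR_ka_j=1$, and the weights $\beta_j$ sum to $\alpha_k$. List the indices in order of increasing class.

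Complete $e_1=a_1$ to a basis $e_1,\dots,e_p$ that is orthonormal for the inner product defined by $R_1$. Set
$$\delta=C_1(1+\log L)/N,$$
where $C_1$ is a large constant fixed in Appendix E.

*Proposed strategy:* Divide each class into groups, with $\beta_jN+O(1)$ sensors in group $j$. Poll the groups in order, always with median thresholds. Group 1 is split into $p$ stages of equal length, up to rounding.

1. In stage 1, use $c_n=e_1$.
2. In stage $i=2,\dots,p$, let $U_n$ and $V_n$ be the variances of $e_1^T\theta$ and $e_i^T\theta$ given $\mathcal F_{n-1}$. As long as $V_n>1$ and $U_n\le\delta/200^2$, use the *tilted* vector
$$c_n=\sqrt{1-\varepsilon_n^2}\,e_1+\varepsilon_ne_i,\qquad\varepsilon_n=\sqrt{\delta/V_n}.\tag{9}$$
Once either condition fails, use $e_1$ for the rest of the stage.
3. In each group $j\ge2$, use $c_n=a_j$.

The estimate is the posterior mean.

**Theorem 3:** For every regular network there are $\gamma_*\in(0,1]$ and $N_0$ such that, for $N\ge N_0$ and $1\le L\le2^{\gamma_*N}$, the proposed strategy satisfies
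$$\Delta\le\frac\eta2\,\Gamma\log N+\lambda_1\big(1+(p-1)\eta\big)\log L+C\Big(1+\frac{\log^2L}{N}\Big).\tag{10}$$

*Proof:* See Appendix E. ∎

*Remarks:* For a regular network, (8) and (10) determine the optimal excess up to an additive constant when $\log L=O(\sqrt N)$. They determine it up to a factor $1+o(1)$ when $\log L=o(N)$.

## VI. DISCUSSIONS

### A. Insight Into the Tilt

A sensor that bisects a wide posterior gains one bit of mutual information and almost no Fisher information. It pays one sensor per bit. A hyperplane that misses $\theta$ by a small amount pays only about $\eta$ sensors per bit, by Lemma 1. But such a hyperplane can be placed only after $\theta$ has been located in some direction. The first dimension therefore pays the full price.

After that, (9) shrinks the large uncertainty in a second direction to an offset of variance about $\delta$ along the first. The sensor still measures $e_1^T\theta$ almost optimally, and its bit also carries a little information about $e_i^T\theta$. When $p=1$ there is no second direction and no saving.

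Tilts can reduce the uncertainty in every direction to the noise level, with a bounded total loss $\mathsf EY$. The least valuable class can therefore do all the coarse search, which explains the factor $\lambda_1$. Below the noise level, each direction must be refined by classes whose spaces $\mathcal S_k$ reach it. This explains $\Gamma$.

### B. A Deterministic Parameter

In [1], the parameter is deterministic. The coefficient of $\log L$ is the same in that setting.

**Corollary 1:** Suppose the network is regular, $N$ is large, and $N\le L\le2^{\gamma_*N/2}$. Define $D$ as the worst-case MSE over $\|\theta\|\le L$. The least excess among randomized hyperplane schemes is
$$\lambda_1\big(1+(p-1)\eta\big)\log L+O\Big(\log N+\frac{\log^2L}N\Big).$$

*Proof:* We may project every estimate onto the ball. Under the prior $\mathcal N(0,(L/N)^2I)$, a scheme with worst-case error $D$ has average error at most $D+CL^2e^{-N^2/4}$. Theorem 1 gives the lower bound.

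For the upper bound, put $L'=N^2L$. The FC draws $\xi\sim\mathcal N(0,L'^2I)$ and runs the strategy for scale $L'$ on $x_n+\xi$, which only shifts the thresholds. It then subtracts $\xi$. On $\|y\|\le NL'$, the density of $\theta+\xi$ is at most $e^{y^T\theta/L'^2}\le e^{1/N}$ times the prior density. The complement has probability at most $Ce^{-N^2/4}$, and the squared error there is at most $4L^2$. Now apply Theorem 3. ∎

### C. General Quantization Regions

**Proposition 1:** Suppose $1\le L\le2^N$. If each sensor may use an arbitrary measurable region, chosen from the earlier bits, then
$$\Delta\ge\eta p\lambda_1\log(L\sqrt N)-C.$$

*Proof:* Let $q(\theta)$ be the conditional probability that $b_n=1$, and now define $t_n=\Phi^{-1}(q)$. Among sets of given Gaussian measure, a half-space has the largest first moment. Hence $\|R_{k_n}^{1/2}\nabla q\|\le\phi(t_n)$. The Fisher matrix $J_n$ of the bit therefore satisfies $\operatorname{tr}(ZJ_n)\le\lambda_{k_n}g_n$. Step 1 of Appendix B gives $\Delta\ge\lambda_1\mathsf E\sum\ell_n-C$. Conclude with Lemma 1 and (11), whose proof does not use the shape of the regions. ∎

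Thus, in a regular network with $\Gamma=p\lambda_1$, general regions can lower the excess by at most $(1-\eta)\lambda_1\log L$, apart from the remainder in (10).

## VII. PERFORMANCE ANALYSIS

### A. Proportional Noise Covariances

Let $R_k=\sigma_k^2R$. This form includes the four noise scenarios solved in [1]. Put $S=\operatorname{tr}R^{1/2}$ and $\bar w=\sum_k\alpha_k\sigma_k^{-2}$. The choice $X_k=R^{-1/2}/(\sigma_k^2S)$ gives $Z=S^2R/\bar w^2$ and satisfies the first-order condition. Therefore
$$A=\frac{S^2}{\bar w},\qquad\lambda_k=\frac{S^2}{\bar w^2\sigma_k^2},\qquad\mathcal S_k=\mathbb R^p,\qquad\Gamma=p\lambda_1 .$$
The network is regular, and the strategy polls the noisiest sensors first. Taking $m=1$ gives (1).

Suppose $p\ge2$ and $\log N\ll\log L\ll N$. By Theorem 2(i), the excess of the eigenvector design is larger than that of the tilted design by at least
$$\big((p-1)(1-\eta)-o(1)\big)\lambda_1\log L .$$

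For an exponentially large range, the improvement reaches the leading constant of the MSE. Let $L=2^{\rho N}$ with $0<\rho\le\gamma_*$. Then
$$\liminf\frac{2N}{\pi}D_{\rm eigenvector}\ge A+p\lambda_1\rho,$$
$$\limsup\frac{2N}{\pi}D_{\rm tilted}\le A+\big(1+(p-1)\eta\big)\lambda_1\rho+C\rho^2 .$$
The second bound is strictly smaller for all sufficiently small $\rho$.

### B. A Nonproportional Example

Let $p=m=2$, $R_1=\operatorname{diag}(1,\mu)$ and $R_2=\operatorname{diag}(\mu,1)$. Assume $\alpha_1>\alpha_2$ and $\mu>(\alpha_1/\alpha_2)^2$. The first-order condition holds at $J_*=\operatorname{diag}(\alpha_1,\alpha_2)$. The space $\mathcal S_k$ is the $k$th coordinate axis, and
$$\lambda_k=\alpha_k^{-2},\qquad\Gamma=\alpha_1^{-2}+\alpha_2^{-2}.$$

For $(\alpha_1,\alpha_2)=(0.9,0.1)$, the optimal coefficient of $\log L$ is about $2.21$. If every sensor keeps its CRB-optimal compression vector, Theorem 2(ii) gives a coefficient above $80$. The ratio is unbounded as $\alpha_2\to0$. Most of this gain comes from moving the coarse search to the abundant class.

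## VIII. CONCLUSION

For regular networks with finitely many noise classes, we determined the two logarithmic terms by which the best sequential hyperplane scheme exceeds the CRB. When the range is large, optimal compression vectors cannot in general be designed apart from the threshold search. Two cases remain open: the exact $\log N$ coefficient without regularity, and the exact leading constant when $\log L$ is proportional to $N$.

## APPENDIX A: PROOF OF LEMMA 1

Regard $t=\sqrt2\operatorname{erf}^{-1}(u)$ as a function of $u\in(-1,1)$. It satisfies $t'=\sqrt{\pi/2}\,e^{t^2/2}$. Its Maclaurin series converges on $(-1,1)$ and has nonnegative coefficients, with
$$t^2=\frac\pi2u^2+\frac{\pi^2}{12}u^4+\cdots .$$
For $y=e^{-t^2}$, differentiation gives $y''=\pi(t^2-1)$. Thus
$$y=1-\frac\pi2u^2+\frac{\pi^2}{24}u^4+\frac{\pi^3}{360}u^6+\cdots .$$
All later coefficients are nonnegative, and the sum of all coefficients is $y(1^-)=0$.

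Since $1-\ell=y/(1-u^2)$, the coefficients of $1-\ell$ are the partial sums of those of $y$. Hence $\ell=\sum_{j\ge1}\omega_ju^{2j}$ with $\omega_j\ge0$. Also $\sum\omega_j\le1$, because $\ell\le1$. This proves $\ell\le u^2$. The first coefficients are
$$\omega_1=\frac\pi2-1,\qquad\omega_2=\omega_1-\frac{\pi^2}{24}>0.159,\qquad\omega_3=\omega_2-\frac{\pi^3}{360}>0.073 .$$

On the other hand,
$$\eta\kappa=(\pi-2)\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)} .$$
Its first coefficient is $\omega_1$, and its second is below $0.096$. The others sum to $(\pi-2)(\ln2-7/12)<0.126$. Therefore
$$0\le0.063u^4-0.053u^6\le s\le\ell-\omega_1u^2\le u^4 .\qquad∎$$

## APPENDIX B: PROOF OF THEOREM 1

Since $\log L\le N$, all our lower bounds on $\Delta$ are $O(N)$. In proving them we may therefore assume $D\le C/N$. The Gaussian maximum-entropy bound and (4) then give
$$\mathsf E\sum_n\kappa_n\ge \mathsf E\sum_nI_n\ge\frac p2\log\frac{pL^2}{D}\ge p\log(L\sqrt N)-C.\tag{11}$$

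**Step 1: Reduction to the total loss.** By Cauchy–Schwarz, (F2) and (5),
$$A^2=(\operatorname{tr}Z^{1/2})^2\le\operatorname{tr}M\cdot\operatorname{tr}(ZM^{-1})\le \frac{2D}\pi\,(NA-y),\qquad y=\mathsf EW-C .$$
Since $A^2/(NA-y)\ge(NA+y)/N^2$, we obtain
$$\Delta\ge\mathsf EW-C.\tag{12}$$

**Step 2: Information that the more valuable classes must supply.** Fix $k<m$ and $\zeta\in(0,1]$. We claim that
$$\mathsf E\sum_{n:\,k_n>k}\kappa_n\ge\frac{p-r_k}2\log(\zeta N)-C-C\zeta\,\mathsf EY,\tag{13}$$
with $C$ independent of $\zeta$. This is trivial if $r_k=p$, so assume $r_k<p$.

Let $P$ be the orthogonal projector onto $(\mathcal S_1+\dots+\mathcal S_k)^\perp$. Introduce the side information
$$G=\theta+\sqrt\zeta\,Pw',$$
where $w'$ is an independent standard Gaussian vector. Given $G$, the vector $P\theta$ is Gaussian with variance at least $\zeta/2$ in each of its $p-r_k$ dimensions. It is estimated with MSE at most $C/N$. Hence
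$$I(\theta;b_1,\dots,b_N\mid G)\ge\frac{p-r_k}2\log(\zeta N)-C.\tag{14}$$

Expand the left side by the chain rule. As in (4), a step with $k_n>k$ contributes at most $\mathsf E[\kappa_n\mid G,\mathcal F_{n-1}]$.

For a step with $k_n\le k$, consider the law of $\theta$ given $(G,\mathcal F_{n-1})$. It lives on $G+\operatorname{range}P$, with density proportional to $e^{-\|\theta-G\|^2/2\zeta}f_{n-1}(\theta)$. Apply (F4) on this space to $q=\Phi(t_n)$ and to $q=\Phi(-t_n)$, and add. The left sides sum to the conditional mutual information in nats. The step therefore contributes at most
$$C\zeta\,\mathsf E\big[g_n\|Pc_n\|^2\mid G,\mathcal F_{n-1}\big].$$
The positive semidefinite matrix $\lambda_{k_n}R_{k_n}-Z$ has kernel $\mathcal S_{k_n}\subseteq\ker P$. Thus $\|Pc_n\|^2\le Cd_n$. Since $g_n=\frac2\pi(1-\ell_n)$, these steps contribute at most $C\zeta\,\mathsf EY$ in total. This proves (13).

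**Step 3: The first bits.** At step $n$ there are at most $2^{n-1}$ possible pairs $(c,\tau)$. For each pair, the prior density of $c^T\theta-\tau$ is at most $C/L$. Summing over the pairs and using the integrability of $1-\ell$ gives
$$\mathsf E(1-\ell_n)\le C2^n/L.$$
Now $s_n\ge0$ and $s_n\ge1-\eta-(1-\ell_n)$. Using the second inequality for $n\le\lfloor\log L\rfloor$, we get
$$\mathsf E\sum_ns_n\ge(1-\eta)\log L-C.\tag{15}$$

**Step 4: Conclusion.** Since $\ell=\eta\kappa+s$ and $s\ge0$,
$$W\ge\lambda_1\sum_ns_n+\eta\lambda_1\sum_n\kappa_n+\eta\sum_{k<m}(\lambda_{k+1}-\lambda_k)\sum_{n:\,k_n>k}\kappa_n+Y.\tag{16}$$
Take expectations and insert (11), (13) and (15). Fix $\zeta$ small enough that the resulting coefficient of $\mathsf EY$ is nonnegative. Equations (3) and (12) give (8). ∎

## APPENDIX C: PROOF OF THEOREM 2

(i) Call step $n$ *coarse* if $\operatorname{Var}(t_n\mid\mathcal F_{n-1})>N^2$, and *fine* otherwise.

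Fix one of the at most $2mK$ normalized compression vectors $c$. Let $h_n$ be the entropy of the posterior law of $c^T\theta$ given $\mathcal F_n$. The drift $\mathsf E[h_{n-1}-h_n\mid\mathcal F_{n-1}]$ is always nonnegative, and it equals $I_n$ when $c_n=c$.

Just before the first fine step that uses $c$, this entropy is at most $\log N+C$. The argument for (7), applied on each line parallel to $c$, bounds the final posterior density of $c^T\theta$ by $C\sqrt N$. Hence $h_N\ge-\frac12\log N-C$. Summing the drifts from that first fine step shows that the fine steps using $c$ contribute at most $C\log N$ to $\mathsf E\sum I_n$.

Since $I_n\le1$, (11) implies that the expected number of coarse steps is at least $p\log L-CK\log N$. At a coarse step, (F1) bounds the conditional density of $t_n$ by $1/N$. Thus $\mathsf E[\ell_n\mid\mathcal F_{n-1}]\ge1-C/N$. The claim follows from $W\ge\lambda_1\sum\ell_n$ and (12).

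(ii) In Step 2 of Appendix B, take $G=(I-P)\theta$ instead. The right side of (14) becomes $(p-r_k)\log(L\sqrt N)-C$. A step with $k_n\le k$ has $Pc_n=0$ and carries no information given $G$. Therefore
$$\mathsf E\sum_{n:\,k_n>k}\kappa_n\ge(p-r_k)\log(L\sqrt N)-C .$$
Insert this and (11) into (16), and use (12). ∎

## APPENDIX D: PROOF OF LEMMA 2

(a) By (F1), $|t_n|\ge\sqrt v/4$ with probability at least $1/2$. Also $tu(t)\ge u(1)\min(t^2,|t|)$, and $u(1)>0.68$. Since $\mathsf Eu_n=0$, this gives the covariance bound.

Let $t'$ be an independent copy of $t_n$. The function $u$ is 1-Lipschitz, so Lemma 1, Jensen's inequality and (F1) give
$$\mathsf Es_n\le\mathsf Eu_n^4\le\mathsf E\big(u(t_n)-u(t')\big)^4\le Cv^2 .$$
We also have $s_n\le1$. Finally, because $b_n$ is fair,
$$\operatorname{Var}(\mathsf E[X\mid b_n])=\operatorname{Cov}(X,b_n)^2=\operatorname{Cov}(X,u_n)^2.$$

(b) Number the steps from 1 and put $X=c^T\theta$. Given the earlier history, the bits are functions of $X+z_1,\dots,X+z_j$. Equality in (4) and the Gaussian channel bound give the estimate for $\sum\kappa_n$.

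By (a),
$$v_{i-1}-\mathsf E[v_i\mid\mathcal F_{i-1}]\ge\gamma\frac{v_{i-1}^2}{1+v_{i-1}}.\tag{17}$$
The right side is convex in $v_{i-1}$, so the numbers $\mathsf Ev_i$ satisfy the same recursion. They decrease geometrically while above 1. After that, their reciprocals grow by at least $\gamma/2$ per step. This proves the bound on $\mathsf Ev_j$.

To bound $\sum s_n$, condition on the earlier history. Since $s\ge0$, we may prolong the run indefinitely. By (17) and concavity, step $i$ lowers $\ln(1+v)$ in conditional expectation by at least $\gamma v_{i-1}^2/(1+v_{i-1})^2$. Together with (a), this gives, for every $i_0\ge0$,
$$\mathsf E\sum_{i>i_0}s_i\le C\,\mathsf E\log(1+v_{i_0}).\tag{18}$$
If $v_0\le1$, take $i_0=0$ and we are done.

Otherwise take $i_0=\lfloor\frac12\log v_0\rfloor$. A fair bit at most doubles the posterior density. By (F1), the density of $X$ after $i$ steps is therefore at most $2^i/\sqrt{v_0}$. Hence $\mathsf E(1-\kappa_i)\le C2^i/\sqrt{v_0}$, and
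$$\mathsf E\sum_{i\le i_0}\kappa_i\ge i_0-C,\qquad\mathsf E\sum_{i\le i_0}s_i\le(1-\eta)i_0+C .$$
The first sum is the expected decrease in the entropy of $X$. So (F1) gives
$$\tfrac12\mathsf E\log v_{i_0}\le\tfrac12\log(2\pi ev_0)-i_0+C\le C .$$
The density bound also gives $v_{i_0}\ge1/12$, so $1+v_{i_0}\le13v_{i_0}$. The right side of (18) is thus bounded, which completes the proof. ∎

## APPENDIX E: PROOF OF THEOREM 3

The constant $C_1$ is fixed in Step 1. We then take $\gamma_*$ small and $N_0$ large, so that $\delta$ is small and the last assertion of Lemma 2(b) applies to stage 1 and to each group $j\ge2$.

The posterior variance of a fixed linear function of $\theta$ is a nonnegative supermartingale. Consequently,
$$\mathsf E\operatorname{Var}(a_j^T\theta\mid\mathcal F_n)\le C/N\tag{19}$$
at all times after group $j$, and for $j=1$ at all times after stage 1.

Set $\varepsilon_n=0$ at untilted steps, and put $\mathcal E=\sum_n\varepsilon_n^2$.

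**Step 1: The tilted steps locate $\theta$.** Consider a tilted step in stage $i$, with moments conditional on the past. The two components of $c_n^T\theta$ in (9) have standard deviations at most $\sqrt\delta/200$ and exactly $\sqrt\delta$, respectively. Thus
$$\delta/4\le v:=\operatorname{Var}t_n\le4\delta\le1.$$
By Lemma 2(a) and $\operatorname{Var}u_n\le v$,
$$\varepsilon_n\operatorname{Cov}(e_i^T\theta,u_n)\ge\frac v{50}-\frac{\sqrt{\delta v}}{200}\ge\frac v{100}\ge\frac\delta{400}.$$
Write $V_{n+1}$ for the variance of $e_i^T\theta$ after the step. Since $\varepsilon_n^2=\delta/V_n$, Lemma 2(a) yields
$$\mathsf E[V_{n+1}\mid\mathcal F_{n-1}]\le(1-\gamma\delta)V_n,\qquad\mathsf E[s_n\mid\mathcal F_{n-1}]\le C\delta^2.\tag{20}$$

The function $V/(1+V)$ is increasing, concave and bounded. By (20) and $V_n>1$, a tilted step lowers its conditional expectation by at least $\gamma\delta V_n/(1+V_n)^2\ge\gamma\varepsilon_n^2/4$. Summing over steps and stages gives
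$$\mathsf E\,\mathcal E\le C.\tag{21}$$

Let $U,V$ be the two variances when tilting stops in stage $i$, or at the end of the stage if it never stops. We show that $\mathsf E\log(1+V)\le C$ by considering three events, which cover all outcomes.

- The event $V\le1$ contributes at most 1.
- On the event that every step of the stage is tilted, iteration of (20) bounds the contribution to $\mathsf EV$ by $CL^2(1-\gamma\delta)^{\beta_1N/(2p)}$. Choose $C_1$ so that this is at most $C$.
- The event $U>\delta/200^2$ has probability at most $C/(N\delta)$, by (19), optional stopping and Markov's inequality. We have $\log(1+V)\le\log(1+L^2)+CV/L^2$ and $\mathsf EV\le CL^2$. This event therefore contributes at most $C$.

The vectors $e_1,\dots,e_p$ form a basis. By (19), the supermartingale property and concavity, it follows that at all times after group 1,
$$\mathsf E\log\big(1+\operatorname{tr}\operatorname{Cov}(\theta\mid\mathcal F_n)\big)\le C.\tag{22}$$

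**Step 2: The total loss.** At the end of group 1,
$$\bar H_n\preceq C\Big(Ne_1e_1^T+(1+\mathcal E)\sum_{i\ge2}e_ie_i^T\Big).$$
By (7) and (21), the expected posterior entropy is then at least $-\frac12\log N-C$. The prior entropy is $p\log L+O(1)$. Equality in (4) gives
$$\mathsf E\sum_{\text{group }1}\kappa_n\le p\log L+\tfrac12\log N+C .$$

Next we sum $\mathsf Es_n$ over group 1. Stage 1 contributes at most $(1-\eta)\log L+C$, by Lemma 2(b). The tilted steps contribute at most $CN\delta^2$, by (20). The remaining steps contribute at most $C\sum_n\mathsf EU_n\le C$, by Lemma 2(a) and (19). Hence
$$\mathsf E\sum_{\text{group }1}\ell_n\le\frac\eta2\log N+\big(1+(p-1)\eta\big)\log L+C(1+N\delta^2).$$

For a group $j\ge2$, Lemma 2(b) and (22) bound its expected sum of $\ell_n$ by $\frac\eta2\log N+C$. If $a_j$ lies in the span of $a_1,\dots,a_{j-1}$, then (19) gives $\mathsf Ev_0\le C/N$, and the bound improves to $C$. Exactly $r_k-r_{k-1}$ vectors of class $k$, counting $a_1$, lie outside the span of their predecessors.

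Finally, $d_n=0$ at untilted steps. At a tilted step, $d_n\le\lambda_1\varepsilon_n^2$, because $e_1\in\mathcal S_1$. So $\mathsf EY\le C$ by (21). Altogether,
$$\mathsf EW\le\frac\eta2\Gamma\log N+\lambda_1\big(1+(p-1)\eta\big)\log L+C\Big(1+\frac{\log^2L}N\Big).\tag{23}$$

**Step 3: A tail bound.** Let $Q=\sum_nu_n^2$. All bits are fair, so
$$\Lambda:=\prod_n(1+b_nu_n)=\frac{f_N(\theta)}{f_0(\theta)}\le(CNL^2)^{p/2}e^{\|\theta\|^2/2L^2},$$
where the inequality is (7). Hence $\mathsf E\Lambda^{1/2}\le(CNL^2)^{p/4}$. Moreover,
$$\mathsf E\big[(1+b_nu_n)^{-1/2}\mid\theta,\mathcal F_{n-1}\big]=\tfrac12\big(\sqrt{1+u_n}+\sqrt{1-u_n}\big)\le e^{-u_n^2/8}.$$
Thus $\mathsf E[\Lambda^{-1/2}e^{Q/8}]\le1$. By Cauchy–Schwarz,
$$\mathsf Ee^{Q/16}\le(CNL^2)^{p/8}.\tag{24}$$
In particular, $\mathsf EQ^2\le C\log^2(NL)$.

**Step 4: From the loss to the MSE.** Let $H=-\nabla^2\ln f_N(\theta)$, evaluated at the true parameter. By (F3), $D\le\mathsf E\operatorname{tr}H^{-1}$. Put $H_*=\frac{2N}\pi J_*$ and $\Xi=H-H_*$. The identity
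$$H^{-1}=H_*^{-1}-H_*^{-1}\Xi H_*^{-1}+H_*^{-1}\Xi H^{-1}\Xi H_*^{-1}$$
gives
$$D\le\frac{\pi A}{2N}+\frac{\pi^2}{4N^2}\,\mathsf E\big[-\operatorname{tr}(Z\Xi)+\operatorname{tr}(Z\Xi H^{-1}\Xi)\big].$$
The Fisher identity states that $\mathsf E[\psi(b_nt_n)\mid\theta,\mathcal F_{n-1}]=g_n$. With (5) and (6), it yields
$$\Delta\le\mathsf EW+C+C\,\mathsf E\big[\|\Xi\|^2\|H^{-1}\|\big].\tag{25}$$

Let $\mathcal M=\sum_n(\psi(b_nt_n)-g_n)c_nc_n^T$. Each entry is a sum of bounded martingale differences. Since $\ell_n\le u_n^2$ and $\|\sum_nc_nc_n^T-NJ_*\|\le C(1+\sum_n\varepsilon_n)$,
$$\|\Xi\|\le\|\mathcal M\|+C\Big(1+Q+\sum_n\varepsilon_n\Big).$$
Now $(\sum_n\varepsilon_n)^2\le N\mathcal E$. Thus (21) and (24) give
$$\mathsf E\|\Xi\|^2\le C(N+\log^2L).$$

On the event $\|\Xi\|\le\frac12\lambda_{\min}(H_*)$, we have $\|H^{-1}\|\le C/N$. This event contributes at most $C(1+\log^2L/N)$ to the last term of (25).

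For the complement, note that $\sum_n\varepsilon_n\le N\sqrt\delta$. With $\delta$ small and $N$ large, the complement therefore forces $\|\mathcal M\|\ge\gamma N$ or $Q\ge\gamma N$. By Azuma's inequality and (24), its probability is at most $C(NL^2)^{p/8}e^{-\gamma N}$. We always have $\|\Xi\|^2\|H^{-1}\|\le CN^2L^2$. For small enough $\gamma_*$, the complement thus contributes $O(1)$.

Combining (23) and (25) proves (10). ∎
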